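# One More Unit of Battery Can Multiply the Age of Information: Sharp Bounds for Multi-source Transmitters That Harvest Only When Idle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bufferless transmitter that serves Poisson status updates from several sources, has exponential service times, and harvests energy only while its server is idle. For Poisson energy arrivals, Abd-Elmagid and Dhillon observed numerically that a larger battery lowers the Age of Information (AoI) under three queueing disciplines. We prove this in the stochastic order, and then determine how badly it can fail for arbitrary, possibly batched, energy arrivals.

Consider a source that generates a fixed fraction $p$ of the updates. Under the two preemptive disciplines, the worst-case factor by which enlarging a battery of capacity $B$ raises its average AoI is $(1/2+o(1))pB$ as $B\to\infty$. Without preemption, the same value is correct to within a factor $1+p$. In the many-source limit $p\to0$ with periodic energy arrivals, the worst-case factor is $\Theta(\sqrt{B/\log B})$. The lower bounds are attained by adding a single unit of capacity, with a periodic energy sequence and a server utilization polynomial in $B$. The upper bounds hold for all rates and all larger capacities.

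## I. Introduction

A status update system keeps a destination informed about physical processes observed at a transmitter. Its performance is commonly measured by the AoI, the age of the freshest update received [2]. When the transmitter relies on energy harvesting (EH), the designer must choose a battery size, and one expects extra capacity to do no harm.

Abd-Elmagid and Dhillon [1] derived the average and the moment generating function (MGF) of the AoI for a multi-source EH transmitter. Their transmitter has a single radio frequency chain, so it cannot harvest while sending. One of their design insights, drawn from numerical results for Poisson energy arrivals, is that the AoI improves with the battery capacity and the harvesting rate. Radio frequency energy need not be Poisson, however: a power beacon may deliver it in scheduled bursts. A transmitter with more stored energy stays busy longer, and can therefore miss a burst that a smaller one catches. This paper determines how much that effect can cost.

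### A. Related Work

The average AoI of a multi-source preemptive server without energy constraints was found in [3]. Single-source EH queues were analyzed in [4]–[6]. The MGF was derived in [7] for one source, with and without harvesting during service, and in [1] for several sources. All these EH analyses assume Poisson energy arrivals. Optimal policies for finite batteries are studied in, e.g., [8], whereas we consider the fixed disciplines of [1].

Other failures of monotonicity are known in EH systems. The age of actuation can increase with the charging rate [9], and delay-optimal policies need not be monotone in the battery level [10].

In classical loss queues, more waiting room increases throughput [11]. Whitt [12] gave counterexamples, which use service times that are not i.i.d. and are attached to the arrivals. Our service times are i.i.d. exponential, and the energy sequence is fixed in advance. The closest analogue is Belady's anomaly in paging [13], shown to be unbounded in [14]. We know of no earlier bound on such an anomaly for AoI. Table I summarizes the picture.

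**Table I. Can a larger battery increase the AoI?**

| Energy arrivals | Harvesting only when idle | Harvesting at any time (LCFS-PS) |
|---|---|---|
| Poisson | No (observed in [1], proved in Theorem 1) | No (Proposition 1) |
| Arbitrary | Yes, by sharp factors (Corollary 1) | No (Proposition 1) |

We borrow two techniques. The construction uses the probability amplification of Moore and Shannon [15] and Valiant [16], carried out with few states as in the coin problem [17]. The upper bounds use the extraction of a Bernoulli part from a sum [18].

### B. Contributions

*Monotonicity for Poisson energy arrivals.* We prove the insight of [1] for the whole stationary AoI distribution.

*An example in which one unit of capacity is harmful.* At high server utilization, we construct periodic batch arrivals for which capacity $B$ performs asymptotically as well as a non-EH transmitter. Every larger capacity has an average AoI of at least $(1/2-o(1))B$ mean service times. More generally, the good capacities between $B$ and $B+\sqrt B$ can be any prescribed set.

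*Matching upper bounds.* No energy sequence gives a ratio above $(1/2+o(1))pB$ for fixed $p$, or a throughput ratio above $O(\sqrt{B/\log B})$.

## II. System Model

### A. Network Model

There are $N$ sources with independent Poisson update streams of rates $\lambda_i$, and one server with exponential service rate $\mu$. Source 1 is the source of interest. Put
$$\lambda=\sum_i\lambda_i,\qquad \rho=\frac\lambda\mu,\qquad p=\frac{\lambda_1}{\lambda},\qquad q=1-p,\qquad u=\frac1\lambda+\frac1\mu .$$

The battery holds at most $b\in\{1,2,\dots,\infty\}$ energy packets, and each delivery removes one. Energy that arrives while the server is idle is harvested up to the capacity. All other energy is lost.

We depart from [1] only in the energy arrivals. An *energy sequence* is a locally finite set of instants, each carrying a finite batch of packets. The system starts idle and empty, with age zero.

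**Definition 1.** Let $\Delta(t)$ be $t$ minus the generation time of the latest delivered update of source 1. Let $A(t)$ be the time since that delivery. Both equal $t$ if there has been none. Let $D(s,t]$ count the deliveries of all sources in $(s,t]$. The average AoI and the throughput with capacity $b$ are
$$\bar\Delta(b)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\Delta(t)\,dt,\qquad R(b)=\limsup_{T\to\infty}\frac{\mathbb E D(0,T]}{T}.$$

### B. Queueing Disciplines Considered in this Paper

An update that finds the server idle enters service if the battery is nonempty, and is discarded otherwise. The three last-come-first-served (LCFS) disciplines of [1] differ when the server is busy.

- *LCFS-WP* discards the new update.
- *LCFS-PS* lets it replace the update in service.
- *LCFS-SA* does so only if both come from the same source, and discards it otherwise.

## III. Problem Statement and Solution Approach

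For each discipline, we want to find
$$\mathsf A(B,p)=\sup\frac{\bar\Delta(B')}{\bar\Delta(B)},\qquad \mathsf A_\infty(B)=\sup\ \lim_{p\to0}\frac{\bar\Delta(B')}{\bar\Delta(B)}.$$
The first supremum is over $B'>B$, $\lambda$, $\mu$, and energy sequences with $\bar\Delta(B)<\infty$. The second is over finite $B'>B$, $\lambda$, $\mu$, and nonempty periodic sequences. With equal rates $p=1/N$, so $\mathsf A_\infty$ describes the many-source limit. Below, $c$ and $C$ are positive absolute constants that may change between lines.

We drive all transmitters by the same update arrivals and by one rate-$\mu$ Poisson process of *ticks*. A busy server delivers at the next tick. The ticks and the unlabeled update arrivals are called the *clocks*.

The *reference* is the non-EH transmitter driven by these clocks. Its delivery times $T_1<T_2<\cdots$, with $T_0=0$, cut time into *cycles* $(T_{n-1},T_n]$. Cycle lengths are i.i.d., with mean $u$ and variance at most $u^2$. Three facts follow from the model.

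- **(F1)** An EH transmitter is idle whenever the reference is, and delivers only at times $T_n$.
- **(F2)** If its battery is nonempty at $T_{n-1}$, it is busy exactly when the reference is during cycle $n$, and it delivers at $T_n$.
- **(F3)** Battery levels and delivery times depend on neither the discipline nor the source labels. Given the clocks, each delivery belongs to source 1 independently with probability $p$.

For (F3), note that the delivered source is that of the first (WP, SA) or last (PS) arrival of the busy period. We may therefore generate $A$ by marking cycles independently with probability $p$. In particular,
$$\mathbb E[A(t)\mid\text{clocks}]=\int_0^t q^{D(s,t]}\,ds.\tag{1}$$

**Lemma 1.** *Under each discipline:*

*(a) $\bar\Delta(b)\ge u/p$.*

*(b) For $\varepsilon>0$, $A(t)\le\Delta(t)\le(1+\varepsilon)A(t)+Z(t)$, where $Z(t)\ge0$ and $\mathbb P(Z(t)>z)\le e^{-\mu z}/\varepsilon$.*

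*(c) For a nonempty periodic sequence and finite $b$, $R(b)>0$ and $p\bar\Delta(b)\to1/R(b)$ as $p\to0$ with $\lambda,\mu$ fixed.*

*Proof:* See Appendix A. ∎

## IV. Settings in Which a Larger Battery Never Hurts

**Theorem 1.** *Let single energy packets arrive as a Poisson process of rate $\eta$, and let $b$ be finite. The stationary AoI is distributed as a sum $Y+W+V$ of independent variables, where:*

- *$Y$ is exponential with rate $\mu$, $\mu+\lambda_1$ and $\mu+\lambda$ under LCFS-WP, LCFS-SA and LCFS-PS, respectively;*
- *$W$ is exponential with rate $p\mu$;*
- *the law of $V$ does not depend on the discipline, and is stochastically non-increasing in $b$ and $\eta$.*

*Hence the AoI is stochastically non-increasing in $b$ and $\eta$.*

*Proof:* See Appendix B. ∎

**Remark 1.** The theorem also gives PS $\le$ SA $\le$ WP in the stochastic order for every finite $b$. In [1], this order was obtained for the mean, and for the second moment when $b=2$.

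**Proposition 1.** *Suppose that energy can also be harvested during service. Then, under LCFS-PS and for every energy sequence, $\Delta(t)$ is non-increasing in $b$ on every sample path.*

*Proof:* For capacities $B<B'$, let $x,y$ be the battery levels and $\iota,\iota'$ the busy indicators. We claim that $\iota\le\iota'$ and $x-\iota\le y-\iota'$ at all times. Ticks preserve this. Energy arrivals preserve it because $B'-\iota'\ge B$. An update that starts a service only in the larger system finds $x=0$, and one that starts a service in the smaller system leaves the larger one busy. So updates preserve it too. The larger system therefore delivers every packet that the smaller one does. ∎

## V. The Worst-Case Cost of a Larger Battery

### A. The Construction

Let $r=\lfloor\sqrt B\rfloor$ and $\mathcal S\subseteq\{B,\dots,B+r\}$. Call a capacity $b\in[B,\infty]$ *favored* if $\min(b,B+r)\in\mathcal S$.

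**Theorem 2.** *For all large $B$ and every $\mathcal S$, there is an energy sequence of period at most $B^C/\mu$ for which the following holds whenever $\rho\ge B^C$. Here $p$ is fixed and $o(1)$ refers to $B\to\infty$.*

*Every favored $b$ has $R(b)\ge(1-o(1))\mu$ and*
$$\bar\Delta(b)\le\begin{cases}\dfrac{1+o(1)}{p\mu},&\text{LCFS-PS and LCFS-SA},\\[2mm] \dfrac{1+p+o(1)}{p\mu},&\text{LCFS-WP}.\end{cases}$$
*Under all three disciplines, every other $b\ge B$ has*
$$R(b)\le C\mu\sqrt{\frac{\log B}{B}},\qquad \bar\Delta(b)\ge\Big(\frac12-o(1)\Big)\frac B\mu .$$

*Proof:* See Appendix C. ∎

The idea is that the time at which the battery runs out acts as a memory. Scheduled batches use this memory to run an automaton that tests the capacity. Afterwards, a small decoy batch keeps each unfavored transmitter busy whenever the large batches arrive.

**Remark 2.** With $\mathcal S=\{B\}$, every larger battery is bad, including an infinite one. If the probe batches of Appendix C are then cut to $B$ packets, the same proof shows that every $b\ge B$ behaves as a favored capacity. So adding energy packets to a sequence can also raise the AoI by a factor of order $B$.

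### B. The Upper Bounds

Fix $B<B'\le\infty$, and call the two transmitters *small* and *large*. Primes refer to the large one. Let $x_n$ and $y_n$ be their battery levels just after $T_n$. Two more facts follow from (F1) and (F2).

- **(F4)** If $x_{n-1}=y_{n-1}$, both are busy at the same times in cycle $n$. Then either $x_n=y_n$, or $y_n\ge B$ and the large transmitter delivers in each of the next $B$ cycles.
- **(F5)** If $x_{n-1}>0$, every packet that the small transmitter harvests in cycle $n$ is also harvested by the large one, unless the large battery is full.

By (F4), two empty transmitters can be separated only by giving the large one $B$ deliveries. The next lemma shows that they cannot be kept apart cheaply either. Put $k(m)=\lceil a\sqrt{m\log m}\rceil$.

**Lemma 2.** *There are absolute constants $a,m_0>0$ for which the following holds for all rates and energy sequences. Condition on the history up to a cycle boundary, renumbered $0$, at which $x_0=m\ge m_0$ and $y_0=0$. Let $\sigma=\min\{n:x_n=0\}$. Let $h_n$ be the number of packets that the large transmitter harvests in the next $n$ cycles. For $1\le k\le k(m)$,*
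$$\mathbb P(\sigma<\infty,\ h_\sigma<k,\ y_\sigma>0)\le Ck/\sqrt m,\tag{2}$$
$$\mathbb P(\sigma\le2m,\ y_\sigma=0)\ge m^{-1/4}\big(\mathbb P(h_{2m}<k)-\tfrac14\big).\tag{3}$$

*Proof:* See Appendix D. ∎

**Theorem 3.** *Fix $p\in(0,1]$. Under each discipline,*
$$\bar\Delta(B')\le\big(\tfrac12+o(1)\big)\,pB\,\bar\Delta(B)\qquad(B\to\infty),$$
*uniformly in $B'>B$, $\lambda$, $\mu$ and the energy sequence.*

*Proof:* See Appendix E. ∎

**Theorem 4.** *For all $B'>B\ge2$, all rates, all energy sequences and all $T$,*
$$\mathbb E D(0,T]\le C\sqrt{B/\log B}\,\big(\mathbb E D'(0,T]+B\big).$$
*In particular, $R(B)\le C\sqrt{B/\log B}\,R(B')$.*

*Proof:* See Appendix F. ∎

**Corollary 1.** *For fixed $p$ and $B\to\infty$, LCFS-PS and LCFS-SA satisfy*
$$\mathsf A(B,p)=\big(\tfrac12+o(1)\big)pB,$$
*and LCFS-WP satisfies*
$$\big(\tfrac12-o(1)\big)\frac{pB}{1+p}\le\mathsf A(B,p)\le\big(\tfrac12+o(1)\big)pB.$$
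*All three disciplines satisfy*
$$\mathsf A_\infty(B)=\Theta\big(\sqrt{B/\log B}\big).$$
*These statements remain true if $B'$ is restricted to $B+1$.*

*Proof:* Combine Theorem 2 for $\mathcal S=\{B\}$ with Theorems 3 and 4 and Lemma 1(c). ∎

## VI. Conclusion

For the transmitter of [1], a larger battery never worsens the stationary AoI distribution when energy arrivals are Poisson. For general energy arrivals, this does not hold even up to a constant factor. One extra unit can cost a factor of order $B$ for a fixed source, or $\sqrt{B/\log B}$ in the many-source limit, and no enlargement costs more in order.

Our examples use engineered batch arrivals and high utilization. They limit what can be guaranteed and do not describe typical behavior. The exact constant for LCFS-WP and the crossover between fixed $p$ and $p\to0$ remain open.

## Appendix

### A. Proof of Lemma 1

(a) Under LCFS-PS, every delivered packet is also delivered by the reference, whose average AoI is $(1+\rho)/\lambda_1=u/p$ [3, Theorem 2(a)]. Under the other disciplines, move the time stamp of each delivered packet to the last update arrival before its delivery. This does not increase $\Delta$, and by (F3) it produces the law of the LCFS-PS age.

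(b) The difference $\Delta(t)-A(t)$ is at most the gap between ticks that ends at $t-A(t)$. Let $Z(t)$ be the maximum, over ticks $s\le t$, of $(\text{gap ending at }s-\varepsilon(t-s))^+$. The expected number of ticks for which this exceeds $z$ is at most $\int_0^\infty\mu e^{-\mu(z+\varepsilon v)}dv=e^{-\mu z}/\varepsilon$.

(c) Observe the system once per period, just before a batch. This gives a finite Markov chain that can reach the empty state from every state in one step. Hence $D(t-v,t]/v\to R(b)$ in probability as $v\to\infty$, uniformly in $t\ge v$.

Given the past, each period contains a delivery with probability at least some $\kappa>0$. Thus $R(b)>0$, and $\mathbb E q^{D}\le(1-\kappa p)^n$ over any $n$ full periods. By (1) and dominated convergence,
$$p\,\mathbb EA(t)=\int_0^{pt}\mathbb E\,q^{D(t-v/p,\,t]}\,dv\longrightarrow\int_0^\infty e^{-R(b)v}\,dv$$
as $p\to0$ and $pt\to\infty$. Part (b) with $\varepsilon\to0$ transfers this to $\Delta$. ∎

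### B. Proof of Theorem 1

Work in the stationary regime, and write $\Delta=A+Y$, where $Y$ is the system time of the last delivered source-1 update. Over source-1 deliveries, the system time is the minimum of a busy period and the backward time to a preempting arrival. This gives the three stated rates. The system time is independent of the battery level left behind, and hence of the time until the next source-1 delivery. By the Palm inversion formula, $Y$ has the same law in the time-stationary regime and is independent of $A$.

Put $V=A\,\mathbf 1\{\text{idle}\}$. By (F3), its law does not depend on the discipline. The process $A$ grows at unit rate and is reset at rate $p\mu$ while the server is busy. Stationarity gives, for $s>0$,
$$s\,\mathbb Ee^{-sA}=p\mu\,\mathbb E\big[(1-e^{-sA})\mathbf 1\{\text{busy}\}\big]=p\mu\big(\mathbb Ee^{-sV}-\mathbb Ee^{-sA}\big).$$
So $A$ has the law of $W+V$ with independent summands.

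Now delete all busy periods from the time axis. The battery level becomes a birth–death chain with rates $\eta$ and $\lambda$, whose down-steps are the services. Let $\nu$ be their stationary intensity, and let $\tau_1<\tau_2<\cdots$ be their backward distances from the origin. Then $\mathbb P(\text{idle})=1/(1+\nu/\mu)$.

Averaging over idle time is the same as averaging on this reduced axis. So, given that the server is idle,
$$A\overset d=\tau_J+S_1+\dots+S_{J-1},$$
where $J\ge1$ is geometric with parameter $p$, the $S_j$ are exponential with rate $\mu$, and these are independent of each other and of the chain.

If $b$ or $\eta$ increases, the two stationary chains can be coupled with common update arrivals so that the new level is never lower. The new down-steps then include the old ones. Neither $\mathbb P(\text{idle})$ nor any $\tau_j$ increases, so $V$ decreases stochastically. ∎

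### C. Proof of Theorem 2

Set $\mu=1$. We first treat an *ideal* transmitter, which is busy exactly when its battery is nonempty. It accepts a batch only when empty. If it accepts $k$ packets, it makes a *run* whose length $\Gamma_k$ is a sum of $k$ fresh unit exponentials.

Let $d=\lceil K\sqrt{B\log B}\rceil$ and $\zeta=B^{-K}$, where the integer $K$ is fixed in Step 4. All batches will have at most $2B$ packets. Call a run *punctual* if $|\Gamma_k-k|\le d/2$. By Chernoff's bound, a run fails to be punctual with probability at most $2B^{-K^2/24}$.

**Step 1: a weak test of the capacity.** Let $\varphi=(\sqrt5-1)/2$. For $B<j\le B+r$, choose $\theta_j$ so that
$$\mathbb P(\Gamma_{j-1}>\theta_j)+\mathbb P(\Gamma_j>\theta_j)=2\varphi.$$
The central limit theorem gives $\theta_j=j+O(\sqrt B)$. The two probabilities differ by $e^{-\theta_j}\theta_j^{j-1}/(j-1)!$, which by Stirling's formula is at least $2\gamma$, with $\gamma=c/\sqrt B$.

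So a *probe* batch of $j$ packets produces the bit $\mathbf 1\{\Gamma_{\min(b,j)}>\theta_j\}$. Its mean is at least $\varphi+\gamma$ if $b\ge j$, and at most $\varphi-\gamma$ if $b<j$.

**Step 2: amplification.** Feed independent bits of mean $x$ into a complete binary tree of NAND gates. Two levels map $x$ to $f(x)=1-(1-x^2)^2$, and
$$f(x)-\varphi=(x-\varphi)\big[1+x(1-x)(x+\varphi+1)\big].$$
The bracket exceeds $1.1$ on $[1/8,7/8]$. Thus $O(\log B)$ iterations move $\varphi\pm\gamma$ out of this interval, each on its own side. Also $4f(x)\le(4x)^2$ and $4(1-f(x))\le(4(1-x))^2$. Since $f$ is increasing, a tree of depth $O(\log B)$ decides whether $b\ge j$ with error at most $2^{-B}$.

A tree of depth $n$ can be evaluated by an automaton with $n+2$ states that reads one bit per step and has step-dependent transitions. By induction, evaluate the left subtree first. If its value is 0, wait in one extra state and output 1. Otherwise reuse the old states for the right subtree and negate its value.

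Add a flag, initially $\mathbf 1\{B\in\mathcal S\}$. For $j=B+1,\dots,B+r$ in turn, test whether $b\ge j$, and if so set the flag to $\mathbf 1\{j\in\mathcal S\}$. This automaton has $w=O(\log B)$ states and $B^{O(1)}$ steps. Except with probability $r2^{-B}$, its final flag is 1 exactly when $b$ is favored. Number its initial state 1.

**Step 3: running the automaton on the battery.** Let $\ell=B/(10(w+1))$, so that $d$, $r$ and $|\theta_j-B|$ are $o(\ell)$. Each step lasts $3B/2$. A step that starts at $t$ and uses probe size $j$ has three batches for each state $s\in\{1,\dots,w\}$:

- a probe of $j$ packets at $t+s\ell$;
- an early batch at $t+s\ell+\theta_j$;
- a late batch at $t+s\ell+B+\ell/2$.

To *aim* a batch at a target time means to give it the integer number of packets nearest to the time remaining until that target. Aim the early and late batches at $t+3B/2+(s'-\frac12)\ell$, where $s'$ is the successor of $s$ under bit 0 and bit 1, respectively.

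Say that the transmitter is in state $s$ if the first batch it accepts in the step is probe $s$. An empty transmitter starts in state 1. Suppose all runs are punctual. The probe run then ends within $\ell/4$ of $t+s\ell+B$. The next accepted batch is therefore the early batch of $s$ if the bit is 0, and the late batch of $s$ otherwise. The resulting run outlasts the current step and ends in the interval of length $\ell$ before probe $s'$ of the next step. So the transmitter follows the automaton.

Let $t_0$ be the end of the last step. In that step, aim instead at $t_0+2d$ if the final flag is 1, and at $t_0-2d$ if it is 0.

**Step 4: starving the unfavored capacities.** From $t_0$ on, use *rounds* of length $L=B-2d$. A round that starts at $t$ has a decoy of $4d$ packets at $t$. It also has batches at $t+d,\ t+d+\zeta,\dots,t+3d$, all aimed at $t+L+2d$. These have at most $B$ packets each. With punctual runs, induction over the rounds gives the following.

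- With flag 1, the transmitter is busy at $t$ and runs out in $(t+d,t+3d)$. It is refilled within time $\zeta$. If no two ticks are within $\zeta$ of each other, it delivers at every tick.
- With flag 0, it is empty at $t$, accepts the decoy, and misses all other batches. It makes $4d$ deliveries, and none in $(t+5d,t+L)$.

End the period with a pause of length $4B$ without energy. Let $\Pi_0=B^{O(1)}$ be the combined length of the automaton stage and the pause, and use $\lceil\Pi_0^2\rceil$ rounds. The period $\Pi$ lies between $B\Pi_0^2/2$ and $2B\Pi_0^2$, and these bounds do not involve $K$.

The probability of an unpunctual run, a wrong flag, or two ticks within $\zeta$ is at most
$$2\Pi B^{-K^2/24}+r2^{-B}+\Pi\zeta.$$
Fix $K$ so that this is at most $\Pi^{-5}$ for large $B$.

**Step 5: finite $\lambda$.** Call ticks, batches and period boundaries *events*. A period is *regular* if an update arrives between every two consecutive events and the pause has at least $2B$ ticks. In a regular period, the true transmitter has the same levels and deliveries as the ideal one, from any initial level.

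Let $Q=B^{O(1)}$ be the number of packets offered per period. Considering each type of consecutive pair of events gives
$$\mathbb P(\text{irregular})\le C(\Pi+Q)/\lambda+CQe^{-\lambda\zeta}+e^{-cB}.$$

A regular period that starts at level $x$ ends at level at most $(x-1)^+$. Indeed, nothing is harvested before the battery first empties. After that the level is at most $2B$, and the pause clears it. An irregular period adds at most $Q$. So the number of periods that start nonempty is at most $Q+1$ times the number of irregular ones.

Call a period *successful* if it starts empty, is regular, and has none of the failures of Step 4. For $\lambda\ge B^C$ with $C$ large, the expected fraction of unsuccessful periods is at most $3\Pi^{-5}$.

**Step 6: the estimates.** The rounds fill all but a fraction $\Pi_0/\Pi\le 2/B$ of the time. By Cauchy–Schwarz, ticks in unsuccessful periods contribute $O(\Pi^{-5/2})$ to the throughput. Both throughput claims now follow from Step 4. For an unfavored $b$, each round of a successful period contributes at least $(L-5d)^2/2$ to $\int A\,dt$. Hence $\bar\Delta(b)\ge(\frac12-o(1))B$.

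Let $b$ be favored. Extend the source-1 marks of its deliveries to independent marks on all ticks. Let $A^*(t)$ be the time since the last marked tick, so that $\mathbb EA^*(t)\le1/p$.

Put $t^*=t$ if $t$ lies in a stage of rounds, at least $\Pi_0$ after its start. Otherwise let $t^*$ be the end of the preceding stage of rounds, ignoring the initial interval where there is none. The time average of $t-t^*$ is at most $4\Pi_0^2/\Pi=o(1)$. If the period containing $t^*$ is successful and $A^*(t^*)<\Pi_0$, then
$$\Delta(t)\le(t-t^*)+A^*(t^*)+Y,$$
where $Y$ is the system time of the packet delivered at that marked tick. Under LCFS-WP, $Y$ is at most the preceding gap between ticks, whose mean is at most 1. Under the other disciplines, $Y$ is at most the longest interval of the period without a source-1 arrival, whose mean is $o(1)$.

The complementary event has time-averaged probability at most $3\Pi^{-5}+e^{-p\Pi_0}$. From any state, a period contains a delivery with probability at least $1/2$, so Lemma 1(b) gives $\mathbb E\Delta(t)^2\le C(\Pi/p)^2$. By Cauchy–Schwarz, this event contributes $o(1)$ to $\bar\Delta(b)$. ∎

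### D. Proof of Lemma 2

Rescale time so that $\min(\lambda,\mu)=1$. The reference is a two-state Markov chain. One state, called *slow*, has exit rate 1, and the other has exit rate $\omega\ge1$. Write $h(t)$ for the harvest of the large transmitter in $(T_0,t]$. We take $m_0$ large enough that $k\le m/2000$.

**Step 1: randomness that the large transmitter does not see.** Let $n_0=\lfloor m/10\rfloor$ and $t_1=T_k+n_0$. Cut $(T_k,t_1]$ into unit windows. Call a window *free* if

- the large battery is empty at its start and no energy arrives in it, and
- the reference is slow at both ends and leaves the slow state at most once in it.

A free window contains zero or one reference delivery. Given the first condition and a slow start, these two cases have probabilities $e^{-1}$ and $e^{-1}g$, where
$$g=\int_0^1(1-v)e^{v}\,\omega e^{-\omega v}\,dv .$$
Since $(1-v)e^v$ decreases from 1 to 0, $g$ increases with $\omega$ and lies in $[\frac12,1]$.

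Let $\mathcal G$ be generated by the history up to $T_k$, the set of free windows, and the clocks outside them. The contents of a free window affect neither the large transmitter nor the later path of the reference. In particular, they do not affect which later windows are free.

So the path of the large transmitter is $\mathcal G$-measurable. Given $\mathcal G$, the number $X$ of reference deliveries in the $F$ free windows is binomial with parameters $F$ and $\alpha=g/(1+g)\in[\frac13,\frac12]$.

**Step 2: there are many free windows.** Group the windows in consecutive pairs, and condition on the past at the start of a pair.

- If the large battery is nonempty, the large transmitter delivers during the pair with probability at least $1-3e^{-2}$.
- If it is empty and energy arrives during the pair, it harvests.
- Otherwise, the second window is free with probability at least $\frac12(1-e^{-2})\cdot\frac32e^{-1}>\frac15$.

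The number of pairs with a delivery, a harvest or a free window thus dominates a binomial variable with parameters $\lfloor n_0/2\rfloor$ and $1/5$. If $h(t_1)<k$, fewer than $2k$ pairs have a delivery or a harvest.

Let $D^\circ(t)$ count the reference deliveries in $(T_k,t]$ outside free windows. Then $D^\circ(t_1)$ is stochastically at most $1$ plus a Poisson variable of mean $n_0$. Hence the $\mathcal G$-measurable event
$$\mathcal B=\{D^\circ(t_1)>m/2\}\cup\{h(t_1)<k,\ F<m/200\}$$
has probability at most $2e^{-cm}$.

**Step 3: few values of $X$ keep the transmitters apart.** Let $H(t)$ be the energy arriving in $(T_k,t]$ while the reference is idle. We have $x_k\ge m-k$. If $t\ge T_k$ and $h(t)<k$, then (F1) and (F5) give
$$x_k+H(t)\le m-k+h(t)<m\le B.\tag{4}$$
So the small battery does not overflow in $(T_k,t]$.

Work outside $\mathcal B$. Then $T_\sigma>t_1$, because $x_k-m/2-n_0>0$. Define the $\mathcal G$-measurable process $z(t)=x_k+H(t)-D^\circ(t)$. By (F2) and (4), the small battery has level $z(t)-X$ for $t_1\le t\le T_\sigma$, as long as $h(t)<k$.

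For $0\le v\le n_0$, let $\tau(v)$ be the first time after $t_1$ at which $z=v$. Since $z(t_1)>n_0$ and $z$ decreases only by unit steps at reference deliveries, the finite $\tau(v)$ are distinct cycle boundaries. Moreover, $T_\sigma=\tau(X)$ whenever one of these times is finite and $h<k$ at that time.

Let $\mathcal V$ be the set of $v$ for which $\tau(v)$ is finite, $h(\tau(v))<k$, and the large battery is nonempty at $\tau(v)$. This set is $\mathcal G$-measurable. By (F2), each such boundary is followed by a delivery of the large transmitter, which uses one of its fewer than $k$ harvested packets. Hence $|\mathcal V|<k$.

**Step 4: conclusion.** Outside $\mathcal B$, the event in (2) implies $F\ge m/200$ and $X\in\mathcal V$. For such $F$, each binomial point probability is at most $C/\sqrt m$. This proves (2).

For (3), let $t_2$ be the $\mathcal G$-measurable time at which $D^\circ$ reaches $m$. Then $t_2\le T_{2m}$. So the event $\{h(t_2)<k\}\setminus\mathcal B$ has probability at least $\mathbb P(h_{2m}<k)-\frac14$. On this event, $F\ge m/200$, and $z(t_2)<0$ by (4). Thus $T_\sigma=\tau(X)\le t_2$, and $y_\sigma=0$ unless $X\in\mathcal V$.

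At least $k(m)$ integers within distance $k(m)$ of $F\alpha$ lie outside $\mathcal V$. By Stirling's formula,
$$\mathbb P(X\notin\mathcal V\mid\mathcal G)\ge\frac{c\,k(m)}{\sqrt m}\exp\Big(-\frac{Ck(m)^2}{m}\Big)\ge m^{-1/4},$$
if $a$ is chosen small and then $m_0$ large. ∎

### E. Proof of Theorem 3

Fix $\varepsilon\in(0,1)$. A *joint stretch* starts at a boundary with $x=y=0$ and lasts until the first later boundary with $x\ne y$. The next stretch starts at the following visit to $(0,0)$. Cycles outside joint stretches are called *split*. By (F4), the deliveries coincide within a stretch, and the large transmitter makes at least $B$ deliveries between consecutive stretches.

The marked deliveries of the large transmitter cut $[0,T]$ into gaps. Let $M_j$ and $U_j$ be the joint and split time in gap $j$. Then
$$2\int_0^TA'(t)\,dt=\sum_j(U_j+M_j)^2\le(1+\varepsilon)\sum_jU_j^2+(1+\varepsilon^{-1})\sum_jM_j^2.\tag{5}$$

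**Step 1: joint time.** Condition on the clocks. Let $\mathcal M_1,\mathcal M_2,\dots$ be the stretches, cut at $T$. Two times $s<t$ lie in the same gap with probability $\chi(s,t)=q^{D'(s,t]}$. Extend $\chi$ symmetrically and put $Q_i=\iint_{\mathcal M_i^2}\chi$.

If $e$ is an endpoint of $\mathcal M_i$, then $\chi(s,e)\chi(t,e)\le\chi(s,t)$ on $\mathcal M_i^2$. So $\int_{\mathcal M_i}\chi(s,e)\,ds\le\sqrt{Q_i}$, and therefore
$$\iint_{\mathcal M_i\times\mathcal M_l}\chi\le q^{B|i-l|}\sqrt{Q_iQ_l}.$$
Within a stretch $D'=D$, so (1) gives $\sum_iQ_i\le2\int_0^T\mathbb E[A\mid\text{clocks}]\,dt$. Summing over $i$ and $l$, we obtain for large $B$
$$\mathbb E\sum_jM_j^2\le\frac{1+q^B}{1-q^B}\,\mathbb E\sum_iQ_i\le4\int_0^T\mathbb EA(t)\,dt.\tag{6}$$

**Step 2: a gap rarely has much more than $B$ split cycles.** Put
$$k=\lceil B^{1/10}\rceil,\qquad m_1=\lceil\sqrt B\rceil,\qquad B_1=k(m_1+1)+B+2k=(1+o(1))B.$$
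From an arbitrary boundary, count the split cycles until the large transmitter has made $k$ more deliveries. Once a joint stretch is entered, at most $k$ more are counted, by (F4).

If $y>0$, the next cycle has a delivery. If $y=0<x<m_1$, then by (F5) there is a delivery or a visit to $(0,0)$ within $m_1+1$ cycles. So within $k(m_1+1)$ split cycles we obtain $k$ deliveries, enter a joint stretch, or reach a boundary with $y=0$ and $x\ge m_1$.

In the last case, either the large transmitter harvests $k$ packets within $x+k\le B+k$ cycles, or the small one runs out first, by (F5). The first alternative yields $k$ deliveries within $k$ further cycles. By (2), the second occurs without a visit to $(0,0)$ with probability at most $Ck/\sqrt{m_1}$.

The count is thus at most $B_1$, except with probability $Ck/\sqrt{m_1}$. Among $k$ deliveries, none is marked with probability $q^k$. Let $K^+$ be the number of split cycles that remain in the current gap, without truncation at $T$. Restarting the argument after every $B_1$ split cycles gives
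$$\mathbb P(K^+>iB_1\mid\text{past})\le\delta^i,\qquad\delta=q^k+Ck/\sqrt{m_1}=o(1).\tag{7}$$

**Step 3: split time.** Let $n_T=\min\{n:T_n\ge T\}$, so that $\mathbb En_T/T\to1/u$. Let $K_j$ be the number of split cycles of gap $j$ among the first $n_T$ cycles, and let $\hat U_j\ge U_j$ be their total length.

Put $B_2=\lceil\varepsilon B\rceil$. Gaps with $K_j\le B_1+B_2$ contribute at most $(B_1+B_2)n_T$ to $\sum_j K_j^2$. At most $n_T/B_2$ gaps reach $B_2$ split cycles. At the stopping time when a gap does so, (7) gives
$$\mathbb E\big[(B_2+K^+)^2\,\mathbf 1\{K^+>B_1\}\mid\text{past}\big]\le C\delta B^2.$$
Hence $\mathbb E\sum_jK_j^2\le(B_1+B_2+C\delta B/\varepsilon)\,\mathbb En_T$.

Whether a cycle is counted, whether it is split, and which gap it belongs to are all known at its start. The centered cycle lengths are therefore martingale differences, and $\mathbb E\sum_j(\hat U_j-uK_j)^2\le u^2\,\mathbb En_T$. For $B$ large in terms of $p$ and $\varepsilon$, it follows that
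$$\mathbb E\sum_jU_j^2\le(1+C\varepsilon)Bu^2\,\mathbb En_T.\tag{8}$$

Combining (5), (6), (8) and Lemma 1(b) gives
$$\bar\Delta(B')\le(1+C\varepsilon)\frac{Bu}2+\frac C\varepsilon\Big(\bar\Delta(B)+\frac1\mu\Big).$$
By Lemma 1(a), $1/\mu\le u\le p\bar\Delta(B)$. The ratio is thus at most $(1+C\varepsilon)pB/2+C/\varepsilon$, and $\varepsilon$ is arbitrary. ∎

### F. Proof of Theorem 4

Whenever a boundary has $x=m>0$ and $y=0$ and no trial is in progress, start a *trial* that lasts $3m$ cycles. A cycle outside the trials starts with $y>0$ or with $x=y=0$. By (F2) and (F4), the large transmitter delivers in such a cycle whenever the small one does.

For a trial, let $G$ be the number of deliveries of the large transmitter, and let $J$ indicate a visit to $(0,0)$. If $m<m_0$, then $G+J\ge1$ by (F5).

If $m\ge m_0$, take $k=k(m)$ and condition on the history at the start of the trial. If $\mathbb P(h_{2m}\ge k)\ge\frac12$, then $\mathbb EG\ge k/2$ by (F2). Otherwise (3) gives $\mathbb EJ\ge m^{-1/4}/4$. Since $m\le B$, in every case
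$$3m\le C\sqrt{B/\log B}\;\mathbb E[G\mid\text{past}]+CB^{5/4}\,\mathbb E[J\mid\text{past}].\tag{9}$$
The left side bounds the deliveries of the small transmitter during the trial.

Sum (9) over the trials that start before $T$, and take expectations. For these trials, $\sum G\le D'(0,T]+3B$.

Each trial starts with $x>0=y$. By (F4), the large transmitter has then made at least $B$ deliveries since the last visit to $(0,0)$. For distinct trials with $J=1$, these sets of deliveries are disjoint. Hence $\sum J\le D'(0,T]/B$, and
$$\mathbb ED(0,T]\le C\big(1+\sqrt{B/\log B}+B^{1/4}\big)\big(\mathbb ED'(0,T]+B\big).$$
This proves the theorem. ∎
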